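# The Exact Approximability of the Spectral Gap of Norm-Based Hypergraph Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral gap $\lambda_G$ of a norm-based hypergraph Laplacian is the worst-case mixing rate of its heat diffusion, and hypergraph spectral partitioning starts from a vector that nearly attains it. We determine, for every choice of hyperedge norms, how well $\lambda_G$ can be approximated. The answer is the square $\tau$ of the Gaussian type-2 constant of the norms.

For any fixed finite set of norms, we compute a $(\tau+\epsilon)$-approximation in nearly-linear time, with no dependence on $\lambda_G$. A $(\tau-\epsilon)$-approximation is NP-hard if Euclidean hyperedges are also allowed. Under the Small-Set Expansion Hypothesis, it is hard even when all hyperedges carry the same norm. For the standard potential in rank $r$, the threshold is $(2+o(1))\ln r$. We also prove that every connected symmetric submodular cut function of rank $r$ has threshold $\Omega(\log r)$, whereas the $\ell_p$ potentials with $2\le p<\infty$ have thresholds bounded independently of the rank.

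## 1 Introduction

Spectral graph partitioning rests on two facts. A vector with small Rayleigh quotient can be rounded to a sparse cut, and a nearly optimal such vector can be computed quickly, for example by running heat diffusion from a random start.

**From eigenvalues to Poincaré constants.** The first fact extends to hypergraphs, for the standard cut function [6, 16] and for symmetric submodular ones [15, 22]. Ameranis, Chen, DePavia, Orecchia and Tani [1] placed these models in a common framework, in which each hyperedge carries a norm. They showed that a Poincaré constant $\lambda_G$ controls the resulting nonlinear diffusion. They also doubted that the second fact extends, and questioned an assumption from [9] that the diffusion approaches $\lambda_G$ from a random start.

Laplacian systems for the standard potential can now be solved in almost-linear time [23]. The nonconvex problem of approximating $\lambda_G$ is less well understood. For the standard potential in rank $r$, a semidefinite program gives ratio $O(\log r)$. For large $r$ this is optimal up to a constant under the Small-Set Expansion Hypothesis (SSEH) [6, 16, 17]. For submodular cut functions, the known ratios are $O(r)$ [15] and the logarithm of the number of vertices of the base polytope [22]. These results do not say what can be achieved for a given norm, nor which norms are as tractable as graphs.

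**This paper.** We answer both questions. One classical invariant of the norm is the exact approximation threshold. Above it there is a nearly-linear-time algorithm, and below it the problem is hard.

**Other related work.** Gaussian moments give the exact threshold for maximizing a quadratic form over an $\ell_p$ ball [8, 11], and the method of [8] was generalized in [5]. Our NP-hardness proof follows that method. Bhattiprolu, Lee and Naor [4] connected type 2 to the approximability of quadratic maximization over general unit balls, without sharp constants. All these reductions are free to use arbitrary linear maps. A hypergraph with one prescribed norm does not offer that freedom, and this is the main obstacle in our SSEH reduction. That reduction takes the idea of symmetrized tuples of vertices from [19, 20]. Our relaxation extends reweighted eigenvalues [13], which were combined with matrix multiplicative weights in [14].

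## 2 Background: hypergraph potentials and type 2

**Hypergraph potentials.** A *hyperedge seminorm* of rank $r\ge2$ is a seminorm $N$ on $\mathbb R^r$ whose kernel is spanned by $\mathbf 1$. Equivalently, $N(y)=\min_u\|y-u\mathbf 1\|$ for some norm, as in [1]. It is *Euclidean* if $N^2$ is a quadratic form.

Let $\mathcal N$ be a set of hyperedge seminorms. In an *$\mathcal N$-hypergraph* $G$, each hyperedge $h$ is an ordered tuple of distinct vertices, with a weight $w_h>0$ and a seminorm $N_h\in\mathcal N$. Let $D$ be the diagonal matrix of degrees $\sum_{h\ni v}w_h$. The potential, the Rayleigh quotient and the spectral gap are
$$
\mathcal U(x)=\frac12\sum_h w_hN_h(x_h)^2,\qquad
\mathcal R_G(x)=\frac{2\,\mathcal U(x)}{\min_t\|x-t\mathbf 1\|_D^2},\qquad
\lambda_G=\min_{x\text{ nonconstant}}\mathcal R_G(x).
$$

**Example: cut functions.** Let $\delta$ be a symmetric submodular function on $[r]$ with $\delta(\emptyset)=0$. Call it *connected* if it is positive on all nonempty proper subsets. Its Lovász extension $\bar\delta(y)=\int_{\mathbb R}\delta(\{y>t\})\,dt$ is then a hyperedge seminorm. The standard cut function gives $N_\infty(y)=\max_iy_i-\min_iy_i$.

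**Type 2.** Let $\tau(N)$ be the least constant such that, for all finite lists of vectors $y_j$ and independent standard Gaussians $g_j$,
$$
\mathbb E\,N\Big(\sum_jg_jy_j\Big)^2\le\tau(N)\sum_jN(y_j)^2. \tag{1}
$$
This is the squared Gaussian type-2 constant. Put $\tau(\mathcal N)=\max_{N\in\mathcal N}\tau(N)$ for finite $\mathcal N$.

**Small-set expansion.** In a regular graph, let $\mu$ be the uniform measure on vertices and let $(a,a')$ be a random directed edge. The *retention* of a set $S$ is $\Pr[a'\in S\mid a\in S]$. The SSEH [19] asserts that for every $\eta>0$ there is $\rho>0$ for which it is NP-hard to distinguish the following cases.

- YES: some set of measure $\rho$ has retention at least $1-\eta$.
- NO: every set of measure $\rho$ has retention at most $\eta$.

## 3 Our contributions

We prove that $\tau$ is the approximation threshold of the spectral gap.

- In Section 4, we give a nearly-linear-time algorithm with ratio $\tau(\mathcal N)+\epsilon$ for every finite $\mathcal N$ (Theorem 4.2). It runs logarithmically many preconditioned *linear* diffusions from Gaussian starting vectors.
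- In Section 5, we show that this ratio is optimal. Beating it is NP-hard once finitely many Euclidean seminorms are added to $\mathcal N$, which does not change $\tau(\mathcal N)$ (Theorem 5.1). Under the SSEH, nothing needs to be added (Theorem 5.2). The latter result applies to every individual norm and every connected cut function, in every rank.
- In Section 6, we evaluate the threshold. It equals 1 only for Euclidean seminorms. We also show that no connected submodular cut function improves on the standard one by more than a constant factor (Theorem 6.2).

Throughout, $\mathcal N$ and $\epsilon$ are fixed, and constants in running times may depend on them.

**Paper organization.** Sections 4–6 contain the statements and constructions. Section A lists the standard tools we use, and Section B contains all proofs.

## 4 Quadratic minorants and a nearly-linear-time algorithm

Let $\mathcal Q(N)$ be the set of quadratic forms $Q$ with $0\le Q\le N^2$. Replacing each $N_h^2$ by such a form gives a linear Laplacian whose gap is at most $\lambda_G$. The relaxations in [15, 22] use only convex combinations of rank-one minorants, and we use all minorants. The next lemma bounds the loss. It is a duality argument of the kind behind Maurey's extension theorem [18].

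**Lemma 4.1.** *Every centered Gaussian vector $Z$ in $\mathbb R^r$ satisfies $\mathbb EN(Z)^2\le\tau(N)\max_{Q\in\mathcal Q(N)}\mathbb EQ(Z)$.*

By compactness, there is a finite set $\mathcal Q_0(N)\subset\mathcal Q(N)$ that attains this maximum within a factor $1+\epsilon$ for all $Z$.

Assume that $G$ is connected, since otherwise a component gives $\lambda_G=0$. Let $L=\mathbf B^\top\mathbf B$ be the Laplacian of the graph that replaces each $h$ by a clique of weight $w_h$, with weighted incidence matrix $\mathbf B$. Let $\mathbf S$ be a fast linear solver with $\frac13L^+\preceq\mathbf S\preceq L^+$. Define $\Psi$ as $\mathbf S\mathbf B^\top$ followed by subtraction of the degree-weighted mean.

> **Algorithm 1**, with a guess $\lambda$, step size $\alpha$ and integers $T,k$.
>
> For $t=1,\dots,T$:
> 1. Draw $k$ independent vectors $x^i=\Psi\exp\big(-\frac\alpha2\sum_{s<t}A_s\big)g^i$, with $g^i$ standard Gaussian.
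> 2. For each $h$, choose $Q_h\in\mathcal Q_0(N_h)$ maximizing $\sum_iQ_h(x^i_h)$.
> 3. Define $L_t$ by $x^\top L_tx=\sum_hw_hQ_h(x_h)$, and set $A_t=\Psi^\top(L_t-\lambda D)\Psi$.
>
> Return the sampled vector of smallest Rayleigh quotient.

**Theorem 4.2.** *Fix a finite set $\mathcal N$ and $\epsilon>0$. Given an $\mathcal N$-hypergraph with $m$ hyperedges and weights in $[1,W]$, one can find with high probability a vector $x$ with*
$$\mathcal R_G(x)\le(\tau(\mathcal N)+\epsilon)\,\lambda_G$$
*using $m\log^{O(1)}(mW)$ arithmetic operations.*

## 5 Hardness of the spectral gap

Let $N$ be any hyperedge seminorm, and let $0<\epsilon<\tau(N)-1$.

**Theorem 5.1.** *There is a finite set $\mathcal F$ of Euclidean hyperedge seminorms such that it is NP-hard to approximate $\lambda_G$ within a factor $\tau(N)-\epsilon$ on $(\{N\}\cup\mathcal F)$-hypergraphs.*

**Theorem 5.2.** *Assume the SSEH. Then it is NP-hard, under Turing reductions, to find $x$ with $\mathcal R_G(x)\le(\tau(N)-\epsilon)\lambda_G$ in a given $\{N\}$-hypergraph.*

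*If the NO case of the SSEH is taken to cover all sets of measure at most $\rho$, then approximating the number $\lambda_G$ within this factor is NP-hard as well.*

Both proofs turn a nearly extremal list in (1) into a test. By continuity and scaling, the list may be taken to consist of integer vectors. Let $Y$ be a uniformly random member of it with a random sign, and let $Z$ be the centered Gaussian with the same covariance. After rescaling $N$, which changes no approximation ratio,
$$\mathbb EN(Y)^2=1,\qquad\Gamma:=\mathbb EN(Z)^2\ge\tau(N)-\epsilon .$$
For a vector $c$ of any dimension, put $\Phi(c)=\mathbb EN(\sum_kc_kY^k)^2$, where the $Y^k$ are independent copies of $Y$.

**Lemma 5.3.** *There are $c_0,\beta>0$, independent of the dimension, such that:*

*(a) $c_0|c|^2\le\Phi(c)\le j|c|^2$ if $c$ has $j$ nonzero entries;*

*(b) $\Phi(c)\ge(\Gamma-\epsilon/4)|c|^2$ if $\|c\|_\infty^2\le\beta|c|^2$.*

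It is convenient to choose vertex masses freely. An *instance* is a finite set with positive masses $\mu$ and an energy $\mathcal E(f)=\sum_hw_hN_h(f_h)^2$, where tuples may repeat vertices. The *quotient* of $f$ is $\mathcal E(f)/\operatorname{Var}f$, with $\operatorname{Var}f=\min_t\sum_v\mu(v)(f(v)-t)^2$. Let $\lambda(\mathcal E)$ be the least quotient.

**Lemma 5.4.** *Fix a finite $\mathcal N$ and $\epsilon',\Lambda>0$. From an instance over $\mathcal N$ one can compute in polynomial time an $\mathcal N$-hypergraph $G$ and a number $W$ with $W\lambda_G\le\lambda(\mathcal E)$. Any $x$ with $W\mathcal R_G(x)\le\Lambda$ yields, in polynomial time, a function of quotient at most $(1+\epsilon')W\mathcal R_G(x)$.*

### 5.1 Using Euclidean hyperedges

A *game* is a distribution on constraints $(u,u',\mathsf p,\mathsf p')$ that is invariant under exchanging the two sides. Here $u$ and $u'$ are each uniform on a set $U$, and $\mathsf p,\mathsf p'$ map an alphabet $\Sigma$ to itself. The *value* is the maximum of $\Pr[\mathsf p(\ell(u))=\mathsf p'(\ell(u'))]$ over labelings $\ell$. The game is *expanding* if $\operatorname{Var}m\le\mathbb E(m(u)-m(u'))^2$ for all $m:U\to\mathbb R$.

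We apply the smoothing construction of [10]. Attach a vector $c_{\mathbf u}\in\mathbb R^{\Sigma^J}$ to each $\mathbf u\in U^J$. Choose a uniform $k\in[J]$ and a constraint $(u_k,u'_k,\mathsf p,\mathsf p')$. Complete $\mathbf u,\mathbf u'$ with the same uniform entries in the other positions. Put
$$\Delta=|\mathsf p_*c_{\mathbf u}-\mathsf p'_*c_{\mathbf u'}|,$$
where $\mathsf p_*$ sums entries over the fibers of the map that applies $\mathsf p$ in position $k$.

A Rayleigh quotient may be minimized by a vector concentrated on very few $\mathbf u$. We therefore need a soundness statement with no balance assumption.

**Lemma 5.5.** *Let $\alpha>0$, and let the game be expanding with value at most $\alpha^2/10^4$. If $J$ is large enough in terms of $\alpha$ and $|\Sigma|$, then every family $(c_{\mathbf u})$ satisfies*
$$\mathbb E\|c_{\mathbf u}\|_\infty^2\le\alpha\,\mathbb E|c_{\mathbf u}|^2+10^5\,\mathbb E\Delta^2 .$$

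### 5.2 Using a single seminorm

With $N$ alone we cannot impose linear equations. Instead we apply the test $\Phi$ to the *gradient* of a function on a product of bouquets of circles. A bouquet has Poincaré constant $\pi^2$, whatever the input graph is. The intended solution nearly attains this constant, so the reduction loses no constant factor.

The parameters are chosen in this order: a small $\gamma$ with $1/\gamma\in\mathbb N$; a small $\eta$; the corresponding $\rho$ from the SSEH; $R=\lceil\gamma/\rho\rceil$; and a large multiple $q$ of $1/\gamma$. We may assume $\rho\le2\eta$, because a random set of measure $\rho$ in a large graph has expected retention at least $\rho/2$.

Let $H$ be the random walk operator of the input graph on $V$, and let $\Omega=V\times\mathbb Z_q$ with the uniform measure. Let $C$ average a function on $\mathbb Z_q$ over the shifts $-\gamma q,\dots,\gamma q$, and let $\Pi$ average over all of $\Omega$. Define the Markov operator
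$$P=(1-\gamma)\,H\otimes C^3+\gamma\,\Pi .$$

Given a set $B\subseteq V$ of discarded vertices, let $O$ consist of the pairs $(a,x)$ such that $a\in B$ or $x$ is within distance $3\gamma q$ of $0$. Call $f:\Omega^R\to\mathbb R$ *admissible* if it is invariant under permuting the $R$ coordinates and, as a function of each single coordinate, is constant on $O$. Admissible functions are exactly the functions on a quotient set of $\Omega^R$. That set, with the induced measure, is the vertex set of our instance.

Sample $\omega=(a,x)\in V^R\times\mathbb Z_q^R$ uniformly, and let $\omega'$ be one step of $P^{\otimes R}$ from $\omega$. For $i\in[r]$, write $Y_i=(Y_i^1,\dots,Y_i^R)$. The energy is $\mathcal E=\mathcal E_1+\gamma^{-1/2}\mathcal E_2$, where
$$
\mathcal E_1(f)=q^2\,\mathbb E\,N\big(f(a,x+Y_1),\dots,f(a,x+Y_r)\big)^2,\qquad
\mathcal E_2(f)=\mathbb E\big(f(\omega)-f(\omega')\big)^2 .
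$$
The term $\mathcal E_2$ is realized by $N$ on the tuples $(\omega,\omega',\dots,\omega')$. So this is an instance over $\{N\}$, and it has polynomial size.

**Lemma 5.6.** *In the YES case, if $\mu(B)\le\gamma\rho$, then $\lambda(\mathcal E)\le\pi^2(1+O(\sqrt\gamma))$.*

**Lemma 5.7.** *There are $\theta,M>0$, depending only on $N,\epsilon,\gamma$, with the following property. From any admissible $f$ of quotient at most $\pi^2(\Gamma-\epsilon)$, one can compute in polynomial time a nonempty $T\subseteq V$ such that $\mu(T)\le M\rho$ and a random edge satisfies*
$$\Pr[a\in T,\ a'\in T\setminus B]\ge\theta\,\mu(T).$$

## 6 Thresholds for specific potentials

The following estimates are standard, and we include their short proofs.

**Lemma 6.1.**

*(a) In rank $r$ we have $1\le\tau(N)\le r-1$, and $\tau(N)=1$ if and only if $N$ is Euclidean.*

*(b) $\tau(N_\infty)=(2+o(1))\ln r$. In rank 3, $\tau(N_\infty)\ge\frac34+\frac3{2\pi}>1.22$.*

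*(c) Let $N_p(y)=\min_u\|y-u\mathbf 1\|_p$. For $2\le p<\infty$, $\tau(N_p)$ is at most $(\mathbb E|g|^p)^{2/p}$ and tends to this value as $r\to\infty$. For $1\le p\le2$, $\tau(N_p)=\Theta(r^{2/p-1})$.*

Assume the SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then the spectral gap has an approximation scheme exactly when the Laplacian is linear. For any other seminorm, including the standard one in rank 3, no diffusion that can be simulated in polynomial time approaches $\lambda_G$ on all inputs. This gives a computational justification for the doubt raised in [1], for every nonlinear Laplacian in that framework.

One might hope that a well-chosen submodular cut function has a constant threshold, as $N_4$ does. None does.

**Theorem 6.2.** *There is an absolute constant $c>0$ such that every connected symmetric submodular cut function $\delta$ of rank $r$ satisfies $\tau(\bar\delta)\ge c\log r$.*

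Under the same assumptions, then, a rank-independent ratio is possible only for norms that do not come from submodular cut functions.

# Supplementary Material

## A Notation and mathematical preliminaries

We write $|c|$ for the Euclidean norm of a vector and $\|f\|$ for the $L^2$ norm of a function. Fixed real constants in weights can be rounded to rationals, and a fixed seminorm can be evaluated through a fixed polyhedral approximation. Both change quotients by a factor arbitrarily close to 1, so we ignore them. We use the following known facts.

**(F1) Gaussian seminorms.** Let $Z$ be a centered Gaussian and $\nu$ a seminorm. Then $\mathbb E\nu(Z)^2$ is monotone in the covariance of $Z$. The average of $k$ independent copies of $\nu(Z)^2$ is within a factor $1\pm\epsilon$ of its mean, except with probability $2e^{-\Omega(\epsilon^2k)}$.

**(F2) Matrix multiplicative weights [2].** Let $A_1,\dots,A_T$ be symmetric $d\times d$ matrices of norm at most $b$, and let $0<\alpha\le1/b$. Let $M_t$ be $\exp(-\alpha\sum_{s<t}A_s)$ divided by its trace. Then
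$$\textstyle\sum_t\langle A_t,M_t\rangle\le\lambda_{\min}(\sum_tA_t)+\alpha b^2T+(\ln d)/\alpha .$$

**(F3) Laplacian solvers [12].** For a graph Laplacian $L$, a symmetric operator $\mathbf S$ with $\frac13L^+\preceq\mathbf S\preceq L^+$ can be built with high probability, and applied, in nearly-linear time.

**(F4) Poincaré inequalities.** If $\phi:\mathbb Z_q\to\mathbb R$ and $\phi(0)=0$, then $q^2\,\mathbb E(\phi(x+1)-\phi(x))^2\ge\nu_q\mathbb E\phi^2$, where $\nu_q=4q^2\sin^2(\pi/2q)\to\pi^2$. On a product space, the variance is at most the sum of the expected variances in the single coordinates (Efron–Stein).

## B Deferred proofs

### B.1 Deferred proofs from Section 4

**Proof of Lemma 4.1.** Project to $\mathbf 1^\perp$, where $N$ is a norm. Let $\mathcal K$ be the set of symmetric matrices dominated by a convex combination of matrices $yy^\top$ with $N(y)\le1$. This set is closed and convex, it contains $0$, and its polar is $\mathcal Q(N)$.

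Let $M\neq0$ be the covariance of $Z$, and let $s=\max_Q\mathbb EQ(Z)$. By the bipolar theorem, $M/s\in\mathcal K$. Hence $M\preceq\sum_jy_jy_j^\top$ for some vectors with $\sum_jN(y_j)^2\le s$. Now apply (F1) and (1). ∎

**Proof of Theorem 4.2.** We may take $\epsilon$ small. By equivalence of norms, some $\kappa\ge1$ depending only on $\mathcal N$ satisfies
$$\kappa^{-1}x^\top Lx\le2\,\mathcal U(x)\le\kappa\,x^\top Lx .$$
In particular $(mW)^{-O(1)}\le\lambda_G\le O(1)$. Run Algorithm 1 for $O(\log(mW))$ consecutive powers $\lambda$ of $1+\epsilon$, and keep the best vector. One guess satisfies $1+\epsilon\le\lambda/\lambda_G\le(1+\epsilon)^2$, and we analyze that run.

The matrix $\mathbf B\Psi=\mathbf B\mathbf S\mathbf B^\top$ has spectrum in $[1/3,1]$ on the range of $\mathbf B$, and it vanishes on the orthogonal complement. So if $|y|=1$ and $x=\Psi y$, then
$$0\le x^\top L_tx\le2\,\mathcal U(x)\le\kappa,\qquad\lambda\|x\|_D^2\le4\kappa .$$
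Hence $\|A_t\|\le4\kappa$.

A mean-zero minimizer $x^*$ of $\mathcal R_G$ equals $\Psi y^*$ for some $y^*$ with $|y^*|\le3|\mathbf Bx^*|$. Scale so that $|y^*|=1$. For all $t$,
$$y^{*\top}A_ty^*\le2\,\mathcal U(x^*)(1-\lambda/\lambda_G)\le-\epsilon/(9\kappa).$$
Take $\alpha=\epsilon/(400\kappa^3)$ and a large enough $T=O(\log m)$. By (F2), some round $t$ has $\langle A_t,M_t\rangle<0$. The Gaussian $x$ sampled in that round has covariance proportional to $\Psi M_t\Psi^\top$. With $L_t$ held fixed, it therefore satisfies $\mathbb E\,x^\top L_tx<\lambda\mathbb E\|x\|_D^2$.

Write $\hat{\mathbb E}$ for the average over the $k=O(\log m)$ samples. In each round, conditionally on the earlier rounds, apply (F1) to $\|\cdot\|_D$, to every $N_h$, and to every $\sqrt Q$ with $Q\in\mathcal Q_0(N_h)$. With high probability, all these empirical averages are accurate. Write $\lesssim$ for an inequality up to a factor $1+O(\epsilon)$, and put $\tau=\tau(\mathcal N)$. By Lemma 4.1,
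$$
\hat{\mathbb E}\,2\,\mathcal U(x)\lesssim\tau\sum_hw_h\max_{Q\in\mathcal Q_0(N_h)}\hat{\mathbb E}\,Q(x_h)=\tau\,\hat{\mathbb E}\,x^\top L_tx\lesssim\tau\lambda_G\,\hat{\mathbb E}\|x\|_D^2 .
$$
So some sample has $\mathcal R_G(x)\le(1+O(\epsilon))\tau\lambda_G$.

The exponent in Step 1 has norm $O(\log m)$. A Taylor polynomial of degree $O(\log m)$ therefore gives the covariance within a factor $1\pm\epsilon$ in the semidefinite order. By (F1), this costs another factor $1+O(\epsilon)$. Each matrix-vector product takes nearly-linear time by (F3). Rescaling $\epsilon$ finishes the proof. ∎

### B.2 Deferred proofs from Section 5

**Proof of Lemma 5.3.** The upper bound in (a) follows from the triangle inequality and Cauchy–Schwarz. For the lower bound, $N^2$ dominates a quadratic form $Q$ with the same kernel, and $\mathbb EQ(\sum c_kY^k)=|c|^2\,\mathbb EQ(Y)$.

Suppose (b) fails for every $\beta$. Then there are unit vectors $c$ with $\|c\|_\infty\to0$ and $\Phi(c)<\Gamma-\epsilon/4$. By Lindeberg's theorem, $\sum c_kY^k$ converges in law to $Z$. Fatou's lemma gives $\liminf\Phi(c)\ge\Gamma$, a contradiction. ∎

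**Proof of Lemma 5.4.** Let $\bar r$ be the largest rank in $\mathcal N$. Replace each $v$ by copies $(v,1),\dots,(v,\bar r)$, each of mass $\mu(v)/\bar r$. In each tuple, use the $i$th copy of the $i$th entry.

Fix one $N\in\mathcal N$. Place it on all ordered tuples of distinct copies of $v$, with equal weights that give each copy degree $W\mu(v)/\bar r$. Given $\xi\in(0,1)$, take $W\ge1/\xi$ so large that the original tuples increase each degree by a factor at most $1+\xi$. The denominator of $\mathcal R_G(x)$ then lies between $W\operatorname{Var}x$ and $(1+\xi)W\operatorname{Var}x$. Functions that are constant on the copies of each vertex show that $W\lambda_G\le\lambda(\mathcal E)$.

Now let $\operatorname{Var}x=1$, so that $2\,\mathcal U(x)\le(1+\xi)W\mathcal R_G(x)\le2\Lambda$. Write $x=f+e$, where $f$ averages over copies. The new hyperedges give $W\|e\|^2=O(\mathcal U(x))$. The energy of $e$ on the original tuples is $O(\xi W\|e\|^2)=O(\xi\,\mathcal U(x))$. By the triangle inequality,
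$$\mathcal E(f)\le(1+O(\sqrt\xi))\,2\,\mathcal U(x),\qquad\operatorname{Var}f=1-\|e\|^2\ge1-O(\Lambda\xi).$$
Take $\xi$ small. ∎

#### B.2.1 Proof of Theorem 5.1

**Proof of Lemma 5.5.** A *$k$-line* is a maximal subset of $\Sigma^J$ whose members agree outside position $k$. For $c\in\mathbb R^{\Sigma^J}$, sum the absolute values of $c$ on a $k$-line, omitting the largest one. Let $e_k(c)$ be the maximum of this sum over $k$-lines.

At most $\zeta^{-2}$ entries of $c$ exceed $\zeta|c|$ in absolute value. So there are at most $\zeta^{-4}$ values of $k$ for which some $k$-line contains two such entries. Hence
$$\mathbb E_ke_k(c)^2\le|\Sigma|^2(\zeta^2+\zeta^{-4}/J)\,|c|^2 .$$
Put $K=10^5$. Choose $\zeta$ and then $J$ so that $K\,\mathbb E_ke_k(c)^2\le\frac\alpha2|c|^2$.

Suppose the lemma fails, and write $m=\|c\|_\infty$. Then
$$\mathbb Em^2>\tfrac\alpha2\mathbb E|c|^2+K\,\mathbb E\big(\Delta^2+e_k(c)^2\big).$$
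Fix $k$ and the entries of $\mathbf u$ outside position $k$ so that this inequality holds conditionally. The vectors are now indexed by $u\in U$. Scale them so that $\mathbb Em^2=1$. For a constraint, put $e=\Delta+e_k(c_u)+e_k(c_{u'})$. Then $\mathbb Ee^2\le6/K$ and $\mathbb E|c|^2\le2/\alpha$.

Let $\sigma$ be a label with $|c_u(\sigma)|=m(u)$. Every fiber lies in a $k$-line. So the fiber of $\sigma$ has a sum of absolute value at least $m(u)-e_k(c_u)$. If $m(u)>e$, the matching fiber at $u'$ thus contains a label $\sigma'$ with
$$\mathsf p'(\sigma'_k)=\mathsf p(\sigma_k),\qquad|c_{u'}(\sigma')|\ge m(u)-e. \tag{2}$$
By symmetry, $|m(u)-m(u')|\le e$ always holds. Expansion gives $\operatorname{Var}m\le6/K$.

By the inequalities of Chebyshev and Markov, with probability at least $0.79$ we have $m(u)\ge0.8$, $e\le0.3$, and $|c_u|^2,|c_{u'}|^2\le20/\alpha$. Give $u$ the list $\{\sigma_k:|c_u(\sigma)|\ge1/2\}$. On this event, both lists have size at most $80/\alpha$, and by (2) they contain a pair satisfying the constraint. Random labels from the lists give value at least $0.79(\alpha/80)^2>\alpha^2/10^4$, a contradiction. ∎

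**Proof of Theorem 5.1.** *The starting game.* For every $s>0$, it is NP-hard to distinguish expanding games of value 1 from those of value at most $s$, over a fixed alphabet. To see this, start with the clause–variable game from the PCP theorem [3]. Following [7], with probability $1/2$ replace the variable by a dummy question and the projection by a constant map. Repeat in parallel until the soundness is at most $s$ [21].

Now sample a variable-side question and two conditionally independent clause-side questions $u,u'$, with their projections. This preserves value 1 and does not increase the value. The walk $u\to u'$ is a tensor power of a positive semidefinite walk with second eigenvalue at most $1/2$. So the game is expanding.

*The gap.* Put $\Gamma'=\Gamma-\epsilon/4$ and $\alpha=\epsilon\beta$, and take $s$ and $J$ from Lemma 5.5. Let $K'=10^5\Gamma'/\beta$ and
$$\mathcal E_0(c)=\mathbb E\Phi(c_{\mathbf u})+K'\,\mathbb E\Delta^2 .$$
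If the value is 1, the indicator vectors of the correct labels have $\mathcal E_0(c)=1=\mathbb E|c_{\mathbf u}|^2$. Lemma 5.3(b) gives $\Phi(c)\ge\Gamma'(|c|^2-\|c\|_\infty^2/\beta)$ for every vector $c$. So if the value is at most $s$, Lemma 5.5 yields
$$\mathcal E_0(c)\ge(1-\epsilon)\Gamma'\,\mathbb E|c_{\mathbf u}|^2\quad\text{for all }c. \tag{3}$$

*The instance.* Fix a small $\xi>0$. The vertices are:

- a ground vertex $o$ of mass $\xi$;
- vertices $(\mathbf u,\sigma,\pm)$ of mass $\frac12|U|^{-J}$;
- vertices $(\mathbf u,\mathbf y,i)$ of mass $\xi|U|^{-J}\Pr[\mathbf y]$, where $i\in[r]$ and $\mathbf y$ is an outcome of $(Y^\sigma)_{\sigma\in\Sigma^J}$.

Given $f$, define $b,c,d$ by
$$f(\mathbf u,\sigma,\pm)-f(o)=b_{\mathbf u}(\sigma)\pm c_{\mathbf u}(\sigma),\qquad f(\mathbf u,\mathbf y,i)-f(o)=d_{\mathbf u,\mathbf y}(i)+\sum_\sigma c_{\mathbf u}(\sigma)y_i^\sigma .$$
The energy is
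$$\mathcal E(f)=\mathbb E\,N(f(\mathbf u,\mathbf y,\cdot))^2+K'\,\mathbb E\Delta^2+\xi^{-1}\,\mathbb E(|b|^2+|d|^2).$$

If the value is 1, take the indicator vectors and $b=d=0$. This gives energy 1 and variance at least 1.

For arbitrary $f$, we have $\mathbb E(|b|^2+|d|^2)\le\xi\,\mathcal E(f)$. Therefore
$$\mathcal E_0(c)\le(1+O(\sqrt\xi))\,\mathcal E(f),\qquad\operatorname{Var}f\le(1+O(\xi))\,\mathbb E|c|^2+O(\xi)\,\mathcal E(f).$$
If the value is at most $s$, then (3) gives $\lambda(\mathcal E)\ge(1-\epsilon-O(\sqrt\xi))\Gamma'$.

Apart from the $N$-terms, $\mathcal E$ is a weighted sum of shift-invariant positive semidefinite forms from a fixed finite list, with bounded total weight. Add $\xi'\sum_{i<j}(y_i-y_j)^2$ to each form, so that it becomes the square of a Euclidean hyperedge seminorm. This only increases the energy. On the bounded solution above, it adds $O(\xi')$. Take $\xi'$ small, apply Lemma 5.4, and rescale $\epsilon$. ∎

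#### B.2.2 Proof of Theorem 5.2

Below, $o(1)$ refers to $q\to\infty$ and is uniform in the graph and in $B$. We take $\eta\le\gamma/2$, so that $\rho\le\gamma$.

**Proof of Lemma 5.6.** Let $S$ be the YES set with $B$ removed. Then $\rho/2\le\mu(S)\le\rho$, and $\Pr[a\in S,a'\notin S]\le\eta\rho+\mu(B)\le2\gamma\rho$. Put
$$\psi(s)=(|\sin\pi s|-3\pi\gamma)_+,\qquad\phi(a,x)=\mathbf 1_S(a)\,\psi(x/q),\qquad f(\omega)=\sum_k\phi(\omega_k).$$
The function $\phi$ vanishes on $O$, so $f$ is admissible. Let $p=R\mu(S)\le2\gamma$. Then $\operatorname{Var}f=R\operatorname{Var}\phi\ge p(\frac12-O(\gamma))$.

Condition on exactly $j$ of the $a_k$ lying in $S$. If $j=0$, the contribution to $\mathcal E_1$ is zero. Otherwise, since $\psi$ is Lipschitz and piecewise smooth, the conditional energy tends to $\mathbb E\,\Phi(\psi'(s_1),\dots,\psi'(s_j))$, with the $s_i$ uniform in $[0,1]$. By Lemma 5.3(a), this is at most $j^2\pi^2/2$. Since $\mathbb Ej^2\le p+p^2$,
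$$\mathcal E_1(f)\le p(1+2\gamma)(\pi^2/2+o(1)).$$

The increments $\phi(\omega_k)-\phi(\omega'_k)$ are independent and have mean zero. The second moment of each has three parts. Full resampling contributes at most $2\gamma\mu(S)$. Steps between $S$ and its complement contribute at most $4\gamma\rho$. Steps inside $S$ contribute at most $(3\pi\gamma)^2\mu(S)$. Hence $\mathcal E_2(f)=O(\gamma p)$, and the lemma follows for large $q$. ∎

**Proof of Lemma 5.7.** Normalize so that $\mathbb Ef=0$ and $\|f\|=1$. Let $\partial_kF=q(F(a,x+e_k)-F(a,x))$ and $\nabla F=(\partial_kF)_k$. Put $\tilde P=(1-\gamma)H\otimes C+\gamma\Pi$, and define the symmetric functions
$$F_0=(I\otimes C^2)^{\otimes R}f,\qquad F=\tilde P^{\otimes R}F_0=P^{\otimes R}f .$$

*Step 1: the gradient is large.* By Jensen's inequality, $\|f-F\|^2\le\mathcal E_2(f)=O(\sqrt\gamma)$. So $\operatorname{Var}F\ge1-O(\gamma^{1/4})$.

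The operator $C^3$ moves $x$ by at most $3\gamma q$, and $f$ is admissible. So, as a function of each single coordinate, $F$ is constant on $V\times\{0\}$. Subtract that constant and apply (F4) on each circle. This gives
$$\mathbb E|\nabla F|^2\ge\nu_q\operatorname{Var}F\ge\pi^2-O(\gamma^{1/4})-o(1). \tag{4}$$

*Step 2: the hyperedges measure $\Phi$ of the gradient.* Each of $F_0$ and $F$ has the form $\mathbb Ef(a',x+\xi)$. Here the law of $(a',\xi)$ depends only on $a$, and $(a',x+\xi)$ is uniform when $(a,x)$ is. By convexity of $N^2$, both functions have $\mathcal E_1$ at most $\mathcal E_1(f)$.

In one coordinate, the operator $\partial C$ has norm at most $2q/(2\gamma q+1)\le1/\gamma$. Hence $\|\partial_j\partial_kF\|\le\|\partial_j\partial_kF_0\|\le\gamma^{-2}$. For $y\in\mathbb Z^R$, telescoping along a lattice path gives
$$\big\|q(F(a,x+y)-F(a,x))-\langle y,\nabla F(a,x)\rangle\big\|\le\|y\|_1^2/(\gamma^2q),$$
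and likewise for $F_0$. Apply this with $y=Y_1,\dots,Y_r$, and use that $N$ ignores constants. We get
$$\mathbb E\Phi(\nabla F),\ \mathbb E\Phi(\nabla F_0)\le\pi^2(\Gamma-\epsilon)+o(1). \tag{5}$$
By Lemma 5.3(a), $\mathbb E|\nabla F_0|^2\le\pi^2\Gamma/c_0$.

*Step 3: single coordinates carry part of the gradient.* Let $\mathcal A_k$ be the event $(\partial_kF)^2>\beta|\nabla F|^2$, and let $\mathcal A=\bigcup_k\mathcal A_k$. Lemma 5.3(b) applies outside $\mathcal A$. So (4) and (5) give, for small $\gamma$ and large $q$,
$$\mathbb E\big[\mathbf 1_{\mathcal A}|\nabla F|^2\big]\ge\pi^2\Big(1-\frac{\Gamma-\epsilon}{\Gamma-\epsilon/4}\Big)-O(\gamma^{1/4})-o(1)\ge\frac\epsilon\Gamma .$$
Thus $\sum_k\|\mathbf 1_{\mathcal A_k}\partial_kF\|^2\ge\beta\epsilon/\Gamma$. Put $\chi=\beta\epsilon c_0/(\pi\Gamma)^2$. By symmetry of the coordinates,
$$\|\mathbf 1_{\mathcal A_1}\partial_1F\|^2\ge\chi\|\partial_1F_0\|^2>0. \tag{6}$$

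*Step 4: localizing on a small set.* Let $J$ contain each of $2,\dots,R$ independently with probability $\gamma$. Obtain $v_J$ from $\partial_1F_0$ by applying $\Pi$ in the coordinates of $J$, and $H\otimes C$ in the other coordinates among $2,\dots,R$. Then $v_J$ does not depend on the coordinates in $J$, it vanishes when $a_1\in B$, and $\|v_J\|\le\|\partial_1F_0\|$. Since $\partial\Pi=0$,
$$\partial_1F=(1-\gamma)\,\mathbb E_J\,C_1H_1v_J,$$
where the subscript 1 denotes action on the first coordinate.

We have $\gamma R\ge\gamma^2/(2\eta)$. So for small $\eta$, Chebyshev's inequality gives $\Pr[|J|<\gamma R/2]\le\chi/2$. By (6) and convexity, some $J$ with $|J|\ge\gamma R/2$ satisfies
$$\|\mathbf 1_{\mathcal A_1}C_1H_1v_J\|^2\ge\tfrac\chi2\|\partial_1F_0\|^2. \tag{7}$$

Let $z$ denote the coordinates outside $J\cup\{1\}$. Conditionally on any $z$, the events $\mathcal A_k$ with $k\in J\cup\{1\}$ are equally likely, and at most $1/\beta$ of them occur together. Hence $\Pr[\mathcal A_1\mid z]\le2/(\beta\gamma R)$. Define
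$$T_z=\{a\in V:\Pr[\mathcal A_1\mid z,\ a_1=a]>\gamma\chi/4\}.$$
By Markov's inequality, $\mu(T_z)\le8\rho/(\chi\beta\gamma^3)$ for every $z$.

Every $u:\mathbb Z_q\to\mathbb R$ satisfies $\max(Cu)^2\le\gamma^{-1}\mathbb Eu^2$. So the points with $a_1\notin T_z$ contribute at most $\frac\chi4\|v_J\|^2$ to the left side of (7). Since $C$ is a contraction,
$$\|\mathbf 1_{a_1\in T_z}H_1v_J\|^2\ge\tfrac\chi4\|\partial_1F_0\|^2\ge\tfrac\chi4\|v_J\|^2,$$
and the left side is positive. Fix suitable $z$ and $x_1$, take absolute values, and normalize. This gives $v:V\to\mathbb R_{\ge0}$, vanishing on $B$, with $\|v\|=1$ and $\|\mathbf 1_{T_z}Hv\|\ge\sqrt\chi/2$.

*Step 5: rounding.* Let $u$ be $\mathbf 1_{T_z}Hv$ scaled to unit norm. Obtain $v'$ from $v$ by deleting the values below $\sqrt{\chi/(16\mu(T_z))}$. The support of $v'$ has measure at most $16\mu(T_z)/\chi$. Since $\mathbb Eu\le\sqrt{\mu(T_z)}$, a random edge satisfies $\mathbb E\,u(a)v'(a')\ge\sqrt\chi/4$.

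Write this product as a minimum times a maximum. The maximum has second moment at most 2, so Cauchy–Schwarz gives
$$\mathbb E\min\{u(a)^2,v'(a')^2\}\ge\chi/32 .$$
Let $T^t=\{u^2>t\}\cup\{v'^2>t\}$. Then $\int_0^\infty\mu(T^t)\,dt\le2$, while $\int_0^\infty\Pr[a\in T^t,a'\in T^t\setminus B]\,dt\ge\chi/32$. So some nonempty $T^t$ satisfies the lemma, with
$$\theta=\chi/64,\qquad M=(1+16/\chi)\cdot8/(\chi\beta\gamma^3).$$
There are polynomially many choices of $J$, $z$, $x_1$ and the level set, so it can be found by enumeration. ∎

**Proof of Theorem 5.2.** It suffices to treat an algorithm with ratio $\Gamma-2\epsilon\ge\tau(N)-3\epsilon$, and then rescale $\epsilon$. Start with $B=\emptyset$. While $\mu(B)\le\gamma\rho$, do the following.

1. Build the instance for $B$, convert it by Lemma 5.4, and run the algorithm.
2. Try to extract a set $T$ as in Lemma 5.7. If this fails, answer NO.
3. Replace $B$ by $B\cup T$.

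If the loop ends, answer YES. Each pass adds a vertex, so the procedure takes polynomial time.

In the YES case, Lemmas 5.4 and 5.6 give a function of quotient at most $\pi^2(\Gamma-\epsilon)$, provided $\gamma$ and $\epsilon'$ are small. So the extraction never fails, and the answer is YES.

Conversely, suppose the answer is YES. The edges counted in Lemma 5.7 lie inside $B\cup T$ but not inside $B$. So every pass preserves the inequality $\Pr[a,a'\in B]\ge\theta\mu(B)$. At the end, $\gamma\rho<\mu(B)\le(M+1)\rho$.

- If $\mu(B)\le\rho$, pad $B$ to measure $\rho$. The result has retention at least $\theta\gamma$.
- If $\mu(B)>\rho$, a random subset of $B$ of measure $\rho$ has expected retention at least $\theta/(2M+2)$, for large $|V|$.

Neither bound depends on $\eta$. Choosing $\eta$ below both excludes the NO case.

For the second statement, use only the instance with $B=\emptyset$. A function of quotient at most $\pi^2(\Gamma-\epsilon)$ would give, after subsampling if necessary, a set of measure at most $\rho$ and retention above $\eta$. So $\lambda(\mathcal E)>\pi^2(\Gamma-\epsilon)$ in the strengthened NO case. Lemmas 5.4 and 5.6 complete the reduction. ∎

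### B.3 Deferred proofs from Section 6

**Proof of Lemma 6.1.** (a) A single vector gives $\tau\ge1$, and Euclidean seminorms satisfy (1) with constant 1. John's theorem then gives $\tau\le r-1$. If $\tau(N)=1$, apply Lemma 4.1 to a standard Gaussian. It gives $Q\le N^2$ with the same Gaussian mean, so $Q=N^2$.

(b) Shift each $y_j$ so that $\|y_j\|_\infty=N_\infty(y_j)/2$. Each coordinate of $Z=\sum g_jy_j$ then has variance at most $s^2=\frac14\sum N_\infty(y_j)^2$. Hence
$$\mathbb EN_\infty(Z)^2\le4\,\mathbb E\|Z\|_\infty^2\le(8+o(1))\,s^2\ln r .$$
The list of all sign vectors matches this bound, because $r$ independent standard Gaussians have expected range $(2+o(1))\sqrt{2\ln r}$. In rank 3, take the list $e_1,e_2$. According to whether $g_1,g_2$ have opposite or equal signs,
$$\mathbb EN_\infty(g_1,g_2,0)^2=\tfrac12\mathbb E(|g_1|+|g_2|)^2+\tfrac12\mathbb E\max(g_1^2,g_2^2)=\tfrac32+\tfrac3\pi .$$

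(c) The seminorm $N_p$ is a quotient of $\ell_p^r$. On vectors $(y,-y)$, padded with a zero if $r$ is odd, it is a multiple of $\|y\|_p$. So $\tau(\ell_p^{\lfloor r/2\rfloor})\le\tau(N_p)\le\tau(\ell_p^r)$. For $p\ge2$, the inequalities of Jensen and Minkowski give
$$\mathbb E\|Z\|_p^2\le(\mathbb E\|Z\|_p^p)^{2/p}\le(\mathbb E|g|^p)^{2/p}\sum_j\|y_j\|_p^2 .$$
Sign vectors match this as $r\to\infty$, by the law of large numbers. For $p\le2$, comparison with $\ell_2$ gives the upper bound, and the standard basis gives the lower bound. ∎

**Proof of Theorem 6.2.** Let $X$ be a uniformly random subset of $[r]$, and put $\varphi(A)=\mathbb E\,\delta(A\cap X)$. This function is submodular, vanishes on $\emptyset$, and is positive elsewhere.

By symmetry of $\delta$, we have $\varphi([r])=\varphi([r]\setminus\{i\})$ for every $i$. Submodularity then implies that $\varphi$ is monotone. Also $\delta(A)\le\delta(A\cap X)+\delta(A\setminus X)$, so $\delta\le2\varphi$. Consequently,
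$$\bar\delta(y)\le4\varphi(A)\quad\text{for every }y\in\{0,\pm1\}^r\text{ supported in }A. \tag{8}$$

*A chain of scales.* Start with $A_0=[r]$. Given $A_j$ with at least two elements, put $\varphi_j=\varphi(A_j)$. Repeatedly remove from $A_j$ an inclusion-minimal *block* of value at least $\varphi_j/8$, until the remainder has value below $\varphi_j/8$. Let $A_{j+1}$ be a set of largest cardinality among the blocks and the remainder. Stop when $A_L$ is a singleton.

By minimality and subadditivity, every block with at least two elements has value below $\varphi_j/4$. So the process terminates, and $\varphi_{j+1}<\varphi_j/4$ whenever $j+1<L$.

Let $\mathcal B_j$ be the set of blocks of level $j$, omitting $A_{j+1}$ unless $j=L-1$. The members of all the $\mathcal B_j$ are pairwise disjoint. Each $\mathcal B_j$ is nonempty. For $j<L-1$, this holds because $A_{j+1}$ and the remainder have total value below $\varphi_j$.

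Put $\ell_j=\ln(|\mathcal B_j|+2)$ and $\ell=\sum_j\ell_j$. Since $|A_{j+1}|\ge|A_j|/(|\mathcal B_j|+2)$, we have $\ell\ge\ln r$. With independent standard Gaussians $g_b$, define
$$z=\sum_{j<L}\frac{\sqrt{\ell_j}}{\varphi_j}\sum_{b\in\mathcal B_j}g_b\mathbf 1_b .$$
Let $z_X$ agree with $z$ on $X$ and vanish elsewhere.

*Upper bound.* Fix $X$. The covariance of $z_X$ is $\sum_j\mathbb E\,y_jy_j^\top$, where $y_j=\frac{\sqrt{\ell_j}}{\varphi_j}\sum_{b\in\mathcal B_j}\pm\mathbf 1_{b\cap X}$ has independent random signs. By (8), $\bar\delta(y_j)^2\le16\ell_j$. So (1) gives
$$\mathbb E\,\bar\delta(z_X)^2\le16\,\tau(\bar\delta)\,\ell .$$

*Lower bound.* Fix $z$, and let $t_j=\frac{\sqrt{\ell_j}}{\varphi_j}\max_{b\in\mathcal B_j}(g_b)_+$. For $0<t<t_j$, the set $\{z>t\}$ contains a block of level $j$. Since $\varphi$ is monotone and the $\varphi_j$ decrease by factors of at least 4,
$$\varphi(\{z>t\})\ge\frac18\max_{j:\,t<t_j}\varphi_j\ge\frac3{32}\sum_{j:\,t<t_j}\varphi_j .$$
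Integrating over $t>0$ gives
$$\mathbb E_X\,\bar\delta(z_X)\ge\int_0^\infty\varphi(\{z>t\})\,dt\ge\frac3{32}\sum_jt_j\varphi_j .$$
The expected positive part of the maximum of $n\ge1$ standard Gaussians is $\Omega(\sqrt{\ln(n+2)})$. Therefore $\mathbb E\,\bar\delta(z_X)=\Omega(\ell)$. Comparing with the upper bound yields $\tau(\bar\delta)=\Omega(\ell)=\Omega(\log r)$. ∎
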